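# Conservation Laws and the Exact Speed of Sorting: Reinforcement Learning in Large Market Entry Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning theory predicts that the players of a market entry game eventually sort into permanent entrants and permanent outsiders. We determine how long this takes under the basic Erev–Roth model. We assume that the number of players $N$ is large, that they start with the same propensities, and that the entry payoff is a positive, smooth function of the fraction entering, with negative slope. The entry rate approaches capacity at a speed independent of $N$. Individual behavior stays mixed and heterogeneous for exponentially many periods. With non-integer capacity, a pure equilibrium is reached after $(N!)^{C+o(1)}$ periods, for an explicit constant $C$. On the way, the undecided players follow a generalized arcsine law. The constant comes from a conservation law of the learning dynamics. For the linear game we also integrate the replicator dynamics, for every $N$.

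*Journal of Economic Literature* classification numbers: C72, C73, D83.

Keywords: Market Entry Games, Reinforcement Learning, Sorting, Speed of Convergence, Integrable Dynamics.

## 1 Introduction

When many people decide independently whether to use a congestible market, the total can be in equilibrium while no individual is. Experiments find just this. Entry is close to capacity, yet subjects neither share a mixed strategy nor divide into entrants and outsiders (Erev and Rapoport, 1998; Ochs, 1998). Duffy and Hopkins (2001) argue that this state is temporary, because learning leads to a pure equilibrium, an outcome they call sorting. They ask how much repetition sorting requires, and whether the prediction therefore matters in practice. Their convergence results give no time scale, so they address the question by experiment and simulation.

This paper answers it mathematically for their model of simple reinforcement, in large populations with common initial propensities and smooth, positive payoffs. Let $\rho/N$ be the loss that one more entrant causes at capacity, relative to the outside payoff. If capacity is not an integer, sorting takes

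$$N^{(1+o(1))\,N/(\rho\,\theta(1-\theta))}$$

periods. The number $\theta\in(0,1)$ is given by a formula in terms of the heterogeneity that chance creates in the early rounds. We also describe what comes before sorting. There is a long plateau on which the aggregate is right but individuals differ, followed by a slow separation with a generalized arcsine profile.

An exact answer is possible because of a structure that seems to have gone unnoticed. The replicator dynamics of the linear game have explicit conserved quantities, and these form a full set when capacity is not an integer. When it is an integer, a case that Duffy and Hopkins set aside, they give the limit of these dynamics in closed form. A version of the conservation law survives noise and nonlinear payoffs, and it determines $\theta$.

Earlier work on the Erev–Roth model, such as Beggs (2005) and Hopkins and Posch (2005), mainly concerns the possible limits in a fixed game. The closest work on time scales is Perepelitsa (2015), who derives a kinetic equation heuristically and estimates from it the times of aggregate learning and of sorting. Bou Dagher, Perepelitsa and Zatorska (2026) prove both phenomena, under parameter restrictions, for an equation of this kind obtained by an independence closure. These papers set the outside payoff to zero, and sorting is driven by diffusion. Here payoffs are positive, sorting is driven by each player's own effect on the market, and the results concern the stochastic process itself. Related nonlocal bistable equations are studied by Hilhorst et al. (2015) and by Park and Pego (2024), who show that rates of convergence can be very sensitive to the initial state. For a similar reason, much of our work goes into controlling the state that the early rounds produce.

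Several methods are borrowed. The coupling with independent copies is standard (Sznitman, 1991). Building first integrals from invariant hypersurfaces is Darboux's method, applied to an oligopoly by Krawiec, Stachowiak and Szydłowski (2017). Integrable replicator systems of a different, zero-sum type appear in Paik and Griffin (2022). Following a Cauchy transform along characteristics is a technique from random matrix theory (for example, Huang and Landon, 2019). Our characteristics solve a Loewner equation, and the conservation law is analogous to the integral of motion of Alberts et al. (2020).

## 2 The Game

Each of $N$ players either enters ($\delta^i=1$) or stays out ($\delta^i=0$). If $m$ players enter, player $i$ earns

$$\pi_i(\delta)=\begin{cases}v,&\delta^i=0,\\ v\,P\big((m-c)/N\big),&\delta^i=1,\end{cases}\tag{1}$$

where $v>0$. Capacity is $c=k+\alpha$, where $k=\lfloor\kappa N\rfloor$, and $\kappa\in(0,1)$ and $\alpha\in[0,1)$ are fixed.

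We assume that $P$ is three times continuously differentiable near $[-\kappa,1-\kappa]$, with $P>0$, $P'<0$ and $P(0)=1$. Put $\rho=-P'(0)$. The *linear game*, in which entry pays $v+r(c-m)$, is the case $P(x)=1-\rho x$ and $r=\rho v/N$. Positivity then means $\rho(1-\kappa)<1$.

If $\alpha>0$, the pure Nash equilibria are the profiles with exactly $k$ entrants. If $\alpha=0$, there are also equilibria in which $c-1$ players enter, $N-c$ stay out, and one enters with an arbitrary probability.

## 3 Simple Reinforcement

We use the basic model of Erev and Roth (1998), without any perturbation. In period $n=1,2,\dots$, the players choose independently. Player $i$ enters with probability $y^i_n$ and adds her payoff to the propensity of the action she chose:

$$y^i_n=\frac{q^i_{1n}}{q^i_{1n}+q^i_{2n}},\qquad q^i_{1,n+1}=q^i_{1n}+\delta^i_n\,vP\Big(\frac{m_n-c}{N}\Big),\qquad q^i_{2,n+1}=q^i_{2n}+(1-\delta^i_n)v.\tag{2}$$

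Everyone starts with the same propensities $q_1,q_2>0$, which do not depend on $N$.

Write $g(y)=y(1-y)$. Given the past, the number of entrants has mean $S_n=\sum_iy^i_n$ and variance $V_n=\sum_ig(y^i_n)$. The variance vanishes exactly at pure profiles. To describe the players who are still undecided, let $\omega_n$ be the probability distribution that puts weight $g(y^i_n)/V_n$ on $y^i_n$.

We also need a *representative learner*. She follows (2) with entry probability $\bar y_n$, but her entry payoff is the deterministic number $vP(\mathbb E\bar y_n-\kappa)$.

## 4 Learning Dynamics

All proofs are in the Appendix. We begin with the replicator dynamics of the linear game. With $r$ absorbed into the unit of time $s$, they are

$$\dot y_i=y_i(1-y_i)\Big(c-1-\sum_{j\ne i}y_j\Big).\tag{3}$$

Let $w_i=y_i/(1-y_i)$, and define

$$I_i=\frac{(1+w_i)\,w_i^{N-c-1}}{\prod_{j\ne i}(w_i-w_j)}\ \prod_{j=1}^Nw_j^{(c-1)/(N-1)}.$$

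**Proposition 1** *Let $N\ge2$ and $1<c<N$, and start (3) from $1>y_1>\dots>y_N>0$.*

*(a) For every $i$,*
$$I_i(s)=I_i(0)\exp\Big(-\frac{(c-1)(N-c)}{N-1}\,s\Big).$$
*If $c$ is not an integer, the $N-1$ conserved ratios $I_i/I_{i+1}$ are functionally independent.*

*(b) If $c$ is an integer, then $y_i\to1$ for $i<c$ and $y_i\to0$ for $i>c$. The remaining probability $y_c$ converges to the initial value of $-(I_1+\dots+I_{c-1})/I_c$, which lies strictly between 0 and 1.*

With integer capacity, therefore, exactly one player never sorts under (3). If $N=3$ and $c=2$, she ends up entering with probability $(y_2-y_3)/(y_1-y_3)$, evaluated at the start.

The remaining results concern the stochastic process (2), under the assumptions of Sections 2 and 3, as $N\to\infty$.

**Proposition 2** *(a) The sequence $\bar y_n$ converges almost surely. The law $\mu$ of its limit has mean $\kappa$ and a density $f$ that is positive and locally Hölder continuous on $(0,1)$. If $q_1/(q_1+q_2)=\kappa$, then $\mu$ is $\mathrm{Beta}(q_1/v,q_2/v)$.*

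*(b) There are constants $C,\lambda>0$ such that, with probability tending to one, $|S_n/N-\kappa|\le C(n^{-\lambda}+1/N)$ for all $n$.*

*(c) If $n=n(N)\to\infty$ and $\log n=o(N)$, the empirical distribution of $y^1_n,\dots,y^N_n$ converges weakly to $\mu$, in probability.*

Let $x_*$ be the point with $\mu((x_*,1))=\kappa$. Define a complex number $\Gamma$ and a number $\theta\in(0,1)$ by

$$\Gamma=\mathrm{p.v.}\!\int_0^1\frac{g(y)f(y)}{x_*-y}\,dy-\mathrm i\pi g(x_*)f(x_*)=|\Gamma|\,e^{-\mathrm i\pi\theta}.\tag{4}$$

**Proposition 3** *Let $\nu_N\to\infty$ with $\nu_N/N\to0$, and let $T$ be the first period in which $V_n\le\nu_N$. Then, in probability,*
$$\frac{\log T}{N\log(N/\nu_N)}\to\frac1{\rho\,\theta(1-\theta)},$$
*and $\omega_T$ converges weakly to the generalized arcsine law $\mathrm{Beta}(\theta,1-\theta)$.*

Our main result follows the process until the last player has decided.

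**Proposition 4** *Suppose $\alpha>0$. With probability tending to one, $y_n$ converges as $n\to\infty$ to a pure Nash equilibrium. Fix $\epsilon_0\in(0,1)$, and measure distance by $\sum_i|y^i-\tilde y^i|$. Let $T^-$ be the first period in which $y_n$ is within $\epsilon_0$ of some pure profile. Let $T^+$ be the first period from which it stays within $\epsilon_0$ of one pure equilibrium forever. Then, in probability,*
$$\frac{\log T^\pm}{N\log N}\to\frac1{\rho\,\theta(1-\theta)}.$$

The reasoning is as follows. Once the aggregate is right, play approximately follows (3) on the clock $s=(\rho/N)\log n$. With $X=\sum_jy_j-c+1$, each player solves $\dot y=g(y)(y-X)$. Let $z(s)$ be a complex solution of the same equation, and put

$$F_s(z)=\sum_j\frac{g(y_j(s))}{z-y_j(s)}.\tag{5}$$

Under (3) we have the exact identity $\frac d{ds}\big(F_s(z)-X\big)=-g(z)F_s(z)$. Near the real axis $g(z)$ is nearly real, and $X$ is negligible while $F$ is large. So the *argument* of $F$ is carried along by the flow.

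The players still undecided at a late date all come from a small neighborhood of $x_*$, where that argument was $-\pi\theta$. The arcsine law is identified by the fact that its Cauchy transform has this argument all along $(0,1)$. Under that law, $\dot V=-\theta(1-\theta)V$, and $V$ has to fall from order $N$ to order one.

## 5 Predictions

Suppose that capacity is half the population, with $\alpha>0$, and that $q_1=q_2$. Then $\mu$ is symmetric, $\theta=1/2$, and sorting takes $(N!)^{4/\rho+o(1)}$ periods. In general $\theta$ is neither $\kappa$ nor $x_*$. For $\kappa=1/3$ and $(q_1,q_2)=(v,2v)$, formula (4) gives $x_*\approx0.423$ and $\theta\approx0.444$.

Steeper incentives cannot make sorting fast in the linear game. Positivity of payoffs and $\theta(1-\theta)\le1/4$ imply $T^-\ge N^{(4-o(1))(N-c)}$.

Over realistic horizons, the model's prediction for a large group is therefore the plateau of Proposition 2. Entry is near capacity, and individual entry frequencies are spread over the whole unit interval. If the initial entry probability is $\kappa$, the conditional variance of entry settles near

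$$N\kappa(1-\kappa)\,\frac{q_1+q_2}{q_1+q_2+v}.$$

This lies between its values at the pure and the symmetric mixed equilibria, and it does not depend on $P$. An early fall in the variance of entry thus need not indicate that incentives are sorting the players.

## 6 Conclusions

In large market entry games with smooth payoffs, simple reinforcement gets the aggregate right in a time that does not grow with the population. It needs factorial time to reach a pure equilibrium, and the exponent is fixed by the heterogeneity formed at the start.

Propositions 2–4 are limit theorems and give no numerical prediction for the six-player groups of Duffy and Hopkins. Nor do they explain the effect of information in those experiments. They do imply that, under our assumptions, rapid sorting in a sufficiently large group must come from something other than simple reinforcement.

## Appendix

We set $v=1$ by rescaling propensities. Let $\sigma(\ell)=e^\ell/(1+e^\ell)$, and let $\ell_i=\sigma^{-1}(y_i)$ be the log odds of entry. The letter $C$ denotes positive constants that may change from line to line and do not depend on $N$, the period or the player. "Whp" means with probability tending to one as $N\to\infty$.

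We use the Azuma–Hoeffding, Bernstein–Freedman and bounded differences inequalities (Freedman, 1975; McDiarmid, 1989). When one of them needs a bound that holds only whp, we apply it to the process stopped at the first failure of that bound. We also use the Berry–Esseen theorem, and the fact that a sum of independent Bernoulli variables takes any given value with probability at most $C/\sqrt{\text{variance}}$ (Petrov, 1975).

### A.1 The replicator dynamics

**Proof of Proposition 1:** (a) Equation (3) reads $\dot\ell_i=y_i-X$. It follows that $\frac d{ds}\log|w_i-w_j|=\dot\ell_i+y_j(1-y_i)$. We also have $\sum_{j\ne i}y_j=c-1-\dot\ell_i$ and $\sum_j\dot\ell_j=c-1-(N-1)X$. Hence

$$\begin{aligned}\frac d{ds}\log|I_i|&=(y_i-c)\dot\ell_i-(1-y_i)(c-1-\dot\ell_i)+\frac{c-1}{N-1}\sum_j\dot\ell_j\\&=-(c-1)(1-X)+\frac{(c-1)^2}{N-1}-(c-1)X,\end{aligned}$$

which is the stated rate.

In the limit $1\gg w_1\gg\dots\gg w_N$, the differential of $\log|I_i/I_{i+1}|$ tends to $(i-c)(d\ell_i-d\ell_{i+1})$. These forms are independent if $c$ is not an integer. By analyticity, the differentials are then independent almost everywhere.

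(b) The ratio $a_i=w_{i+1}/w_i<1$ satisfies $\dot a_i=-(1-a_i)\,y_{i+1}(1-y_i)$. So $y_{i+1}(1-y_i)$ is integrable and, being Lipschitz, tends to zero. At late times, whenever $y_{c+1}\ge\epsilon$, the first $c$ probabilities are near one and $\dot\ell_{c+1}\le-1/2$. Thus $y_{c+1}\to0$. In the same way $y_{c-1}\to1$.

Now $\dot\ell_c=\sum_{i<c}(1-y_i)-\sum_{j>c}y_j$. If $y_c\to1$, the first sum is integrable, so $\ell_c$ is bounded above, a contradiction. Likewise $y_c\not\to0$. So $y_c$ has a limit point $y\in(0,1)$, with odds $w_*$.

The $I_i$ are proportional to the residues of $(1+w)w^{N-c-1}/\prod_j(w-w_j)$, which sum to zero because $c\ge2$. Multiply this function by $\prod_{i<c}(-w_i)$. Along times at which $y_c\to y$, it converges to $(1+w)/(w(w-w_*))$. The residue at $w_c$ tends to $1/y$. The residues inside $|w|=2w_*$, which are those with $i\ge c$, have a sum tending to 1. Hence $y$ equals the conserved ratio $-\sum_{i<c}I_i/I_c$. The limit set of $y_c$ is connected, so it is this single point. ∎

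### A.2 Aggregate learning

Let $\delta^i_n=\mathbf 1\{U^i_n\le y^i_n\}$, with independent uniform variables $U^i_n$. Put $Q^i_n=q^i_{1n}+q^i_{2n}$, which is of exact order $n$, and $X_n=S_n-c+1$. Let $\pi^i_n$ be the payoff that $i$ would get by entering. Given the past, it is independent of $\delta^i_n$. Call its conditional mean $1+e^i_n$. From (2),

$$y^i_{n+1}-y^i_n=\frac{e^i_n\,g(y^i_n)}{Q^i_n}+\xi^i_n+O(n^{-2}),\qquad Q^i_{n+1}-Q^i_n=1+e^i_ny^i_n+\tilde\xi^i_n.\tag{6}$$

Here $\xi=[\delta-y+(1-y)(\delta(\pi-1)-ye)]/Q$ and $\tilde\xi$ are martingale differences, of sizes $O(1/n)$ and $O(1)$. By the maximal Azuma inequality, whp, for all $i$ and all $t<n$,

$$\Big|\sum_{t\le u<n}\xi^i_u\Big|\le t^{-1/2}\log(Nt),\qquad\Big|\sum_{u<t}\tilde\xi^i_u\Big|\le t^{1/2}\log(Nt).\tag{7}$$

Let $m'$ count the entrants other than $i$ and $j$. Taylor's theorem, and conditioning on $m'$, give

$$e^i_n=P(X_n/N)-1+O(1/N),\qquad e^i_n-e^j_n=(y^i_n-y^j_n)\,\mathbb E_n\Big[P\Big(\tfrac{m'+1-c}N\Big)-P\Big(\tfrac{m'+2-c}N\Big)\Big].\tag{8}$$

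**Lemma 1** *The sequence $\bar y_n$ converges almost surely to a limit in $(0,1)$, and $|\mathbb E\bar y_n-\kappa|\le Cn^{-\lambda_0}$ for some $\lambda_0>0$.*

**Proof:** Let $d_n=\mathbb E\bar y_n-\kappa$ and $\bar e_n=P(d_n)-1$. Exactly,

$$d_{n+1}=d_n+\bar e_n\,\mathbb E\frac{g(\bar y_n)Q_n}{(Q_n+1+\bar e_n)(Q_n+1)}.\tag{9}$$

Since $\bar e_n=O(|d_n|)$, the sign of $d_n$ is eventually constant, and $\bar e_n$ has the opposite sign.

Each entry raises $q_{1n}$ by at least $1/C$, so $\sum_n\delta_n/q_{1n}^2\le C$ on every path. The increment of $\log q_{1n}$ is $(1+\bar e_n)\delta_n/q_{1n}+O(\delta_n/q_{1n}^2)$. Thus $\log q_{1n}-\sum_{t<n}(1+\bar e_t)/Q_t$ is an $L^2$-bounded martingale plus a convergent series. The same argument applies to $q_{2n}$. So $\sigma^{-1}(\bar y_n)-\sum_{t<n}\bar e_t/Q_t$ converges almost surely.

If $\sum\bar e_t/t=+\infty$, then $\bar y_n\to1$ and eventually $\bar e_n<0$, a contradiction. The value $-\infty$ is excluded in the same way. So the limit exists and is interior, and $\mathbb Eg(\bar y_n)$ is bounded below. Now (9) gives $|d_{n+1}|\le(1-\lambda_0/n)|d_n|$ for large $n$. ∎

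**Lemma 2** *There are constants $K_0,C_0$ with the following property. Given $K\ge K_0$, put $n_3=N^K$. There are $C$ and $0<\lambda\le1/(3K)$ such that whp:*

*(i) $|X_n|/N$, $|e^i_n|$ and $|Q^i_n/n-1|$ are at most $Cn^{-\lambda}$, for all $i$ and $n\le n_3$;*

*(ii) $|X_n|\le C$ for all $n\ge N^{K_0}$;*

*(iii) $g(y^i_{n_3})\ge N^{-C_0}$ for all $i$.*

*Moreover, if $t_N\to\infty$, the empirical distribution of the $y^i_n$ converges in probability to $\mu$, uniformly over $t_N\le n\le n_3$.*

**Proof:** Drive $N$ independent representative learners with the same $U^i_n$. Let $D_n$ be the expected distance between the propensities of a player and those of her copy. Their entry probabilities differ by at most $CD_n/n$ on average, and $\mathbb E|m_n/N-\mathbb E\bar y_n|\le CD_n/n+N^{-1/2}$. Hence $D_{n+1}\le(1+C/n)D_n+CN^{-1/2}$, and $D_n\le Cn^CN^{-1/2}$. For a small $a>0$ it follows that whp $|S_n/N-\mathbb E\bar y_n|\le N^{-1/4}$ for all $n\le N^a$.

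For later periods, sum (6) over $i$ and use (8):

$$X_{n+1}=(1-a_n)X_n+O(a_n)+\sum_i\big(\xi^i_n+O(n^{-2})\big),$$

where $a_n$ is positive and of exact order $V_n/(Nn)$. Summation by parts and (7) give, for $n\ge t\ge N^a/2$,

$$|X_n|\le|X_t|\prod_{t\le u<n}(1-a_u)+C+CNt^{-1/2}\log(Nt).\tag{10}$$

Taking $t=\lfloor N^a\rfloor$ and using Lemma 1 gives the first two bounds in (i). The third follows because whp $|m_n-S_n|\le N^{1/2}\log N$ for all $n\le n_3$.

Given (i), a player's drift between periods $t$ and $n_3$ is $O(t^{-\lambda})$. The supremum of her martingale term has mean $O(t^{-1/2})$. For fixed $t$, the empirical distribution converges to the law of $\bar y_t$. Letting $t\to\infty$ proves the last assertion.

In particular, whp $a_u\ge\lambda_1/u$ for $N^3\le u\le n_3$, where $\lambda_1>0$ does not depend on $K$. Then (10) with $t=N^3$ gives (ii), with $K_0=3+2/\lambda_1$.

For (iii), take $a'>0$ so small that the factors below lie in $[1/2,2]$. For each player,

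$$\prod_{t<n}\frac{1-a'\delta_t\pi_t/q_{1t}}{1-a'(1+e_t)/Q_t}$$

is a positive martingale with mean one. Whp all $N$ of these martingales are at most $N^2$ in period $n_3$. The product of the numerators is of exact order $q_{1n}^{-a'}$, since $\sum\delta_t/q_{1t}^2\le C$. By (i), the product of the denominators is of exact order $n^{-a'}$. So $y^i_{n_3}\ge N^{-2/a'}/C$. The same argument applies to $1-y^i_{n_3}$. ∎

Since $g(y^i_n)\ge1/(Cn)$ always, the last assertion also shows that $\min_{n\le n_3}V_n/N$ is bounded away from zero in probability.

Fix a multiple $K$ of four with $K\ge K_0+5C_0+20$. Put $\gamma=\lambda/4$, $\beta=\gamma/20$ and $n_2=\lfloor N^{2-\gamma}\rfloor$. Let $n_1$ be a large constant.

### A.3 The distribution of strategies

The goal of this section is Lemma 5, which describes the population in period $n_3$ down to the spacing between individuals. We work on the events (7) and (i).

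By (8), linear interpolation gives a function $e_n(\cdot)$ on $[0,1]$, known before play in period $n$, with $e_n(y^i_n)=e^i_n$. For $n\le n_3$, its size and its Lipschitz constant are $O(n^{-\lambda})$. A *path* is a sequence with $y_t\in[0,1]$, $Q_t\ge t/C$ and

$$y_{t+1}-y_t=e_t(y_t)g(y_t)/Q_t+p_t,\qquad Q_{t+1}-Q_t=1+e_t(y_t)y_t+\tilde p_t.$$

It is *$L$-regular at $n$* if, for all $n_1\le t\le n$,

$$\Big|\sum_{t\le u<n}p_u\Big|\le Lt^{-1/2}\quad\text{and}\quad\Big|\sum_{n_1\le u<t}\tilde p_u\Big|\le Lt^{1/2}.$$

It is a *mean path* if $p=\tilde p=0$.

**Lemma 3** *Let two paths be $L$-regular at $n\le n_3$, with $|Q_{n_1}-Q'_{n_1}|\le Ln_1^{1/2}$. Put $d_t=y_t-y'_t$. If $n_1$ is large, then for $n_1\le t\le n$,*

$$|d_t|+|Q_t-Q'_t|/t\le C\big(|d_n|+Lt^{-1/2}\big),$$
$$\Big|d_n-d_t-\sum_{t\le u<n}(p_u-p'_u)\Big|\le Ct^{-\lambda}\big(|d_n|+Lt^{-1/2}\big),$$

*with $C$ independent of $n_1$.*

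**Proof:** We may assume $L>0$. Let $D=\max_t|d_t|/(|d_n|+Lt^{-1/2})$. Summing the equation for $Q$ gives $|Q_t-Q'_t|/t\le C(1+D)(|d_n|+Lt^{-1/2})$. In period $u$, the drifts of $y$ and $y'$ differ by at most $Cu^{-1-\lambda}(|d_u|+|Q_u-Q'_u|/u)$. Summing gives the second inequality with an extra factor $1+D$. Hence $D\le2+Cn_1^{-\lambda}(1+D)$, and so $D\le3$. ∎

Let $H(u,t)$ be the density at $u$ of the centered normal law with variance $t$. Define

$$f^N(x)=\frac1N\sum_iH\big(y^i_{n_2}-x,\ g(x)/n_2\big).$$

**Lemma 4** *For each compact interval $J\subset(0,1)$ there is $C$ such that whp, on $J$,*
$$1/C\le f^N\le C\quad\text{and}\quad|f^N(x)-f^N(x')|\le C|x-x'|^\beta.$$
*The law $\mu$ has a positive, locally Hölder density $f$, and $f^N\to f$ uniformly on $J$, in probability.*

**Proof:** A *cohort* is the set of players who made a given sequence of choices before period $n_1$. Its members have equal propensities in period $n_1$. By the coupling, whp every cohort contains a fraction of the population that is bounded away from zero.

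Fix a cohort $\mathcal C$, and let $f_n(x)$ be the average over $\mathcal C$ of $H(y^i_n-x,g(x)/n)$. Consider the mean paths $x_n$ that start in period $n_1$ with the cohort's total propensity. By Lemma 3, the map $x_t\mapsto x_n$ is an increasing bijection of $[0,1]$ that multiplies distances by $1+O(t^{-\lambda})$. It moves points by $O(t^{-\lambda})$. In Steps 1–3, constants do not depend on $n_1$.

*Step 1: few players are irregular.* Call a player irregular at $n$ if her path is not $(\log n)$-regular at $n$. Given the history before $n_1$, this has probability at most $n^{-4}$, by Azuma's inequality. The same bound holds for the representative learner, even with $\log n$ halved.

We claim that whp, in every cohort and for every $n\in[n_1,n_2]$, the irregular fraction is at most $n^{-2}$. For $n$ up to any fixed $n'$, this follows from the coupling and the law of large numbers. For $n>n'$, Markov's inequality bounds the probability of failure by $2^{n_1}\sum_{n>n'}n^{-2}$. Now let $n'\to\infty$.

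*Step 2: one doubling of time.* Let $n_1\le t\le n\le\min(2t,n_2)$, and let $\Phi\ge1$ be deterministic. Suppose that, for $u\in[t,n]$, we have $f_u\le\Phi$ on a fixed compact subinterval of $(0,1)$ that contains the *window* $|y-x_u|\le u^{-1/2}\log u$. We show that

$$|f_n(x_n)-f_t(x_t)|\le C\Phi\,t^{-\gamma/10}.\tag{11}$$

The fraction of $\mathcal C$ in the window is at most $W=C\Phi u^{-1/2}\log u$. For a regular player in the window, let $\Delta$ be the one-period change of $y^i_u-x_u$. By (6) and Lemma 3,

$$\mathbb E_u\Delta=O(u^{-3/2-\lambda}\log u),\qquad\mathbb E_u\Delta^2=g(x_u)u^{-2}+O(u^{-2-\lambda}),\qquad|\Delta|\le C/u.$$

The variance parameter $g(x_u)/u$ changes by $-g(x_u)u^{-2}+O(u^{-2-\lambda})$. The $j$th spatial derivative of $H$ is $O(u^{(j+1)/2})$. In the Taylor expansion of the player's term, the leading contributions cancel because $H$ solves the heat equation. Her expected change is therefore $O(u^{-1/2-\lambda}\log u)$.

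An irregular player's term changes by $O(1)$. A term outside the window changes by $O(u^{-2})$, by Gaussian decay. So the drift of $f_u(x_u)$ is $O(\Phi u^{-1-\lambda}\log^2u)$, and its sum over $[t,n]$ obeys the bound in (11).

For the martingale part, change one choice $\delta^j_u$. This moves $y^j_{u+1}$ by $O(1/u)$ and every other player by $O(1/(Nu))$. The direct effect on $f_{u+1}(x_{u+1})$ is $O(1/|\mathcal C|)$ if $j$ is a member of $\mathcal C$ in the window, and $O(u^{-2}/|\mathcal C|)$ for other members. The indirect effect is $O(\min(W,1)/N)$. By bounded differences, the martingale increment is conditionally sub-Gaussian with variance parameter $O(W/|\mathcal C|)$.

For large $N$, these parameters sum to at most $\Phi N^{-\gamma/2}\log^2N$. So the martingale part is at most $\Phi N^{-\gamma/5}\le\Phi t^{-\gamma/10}$, except with probability smaller than every power of $N$. Since $f_u$ has Lipschitz constant $O(u)$, a union bound over an $N^{-10}$-grid of starting points proves (11) whp for all mean paths and all $t,n$.

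*Step 3: iteration.* Suppose $f_n\le Cn_1^{1/2}(n/n_1)^a$ on some compact interval for all $n\in[n_1,n_2]$. This holds trivially with $a=1/2$. On any interval strictly inside it, and for large $n_1$, summing (11) over doublings gives the same bound with $\max(a-\beta,0)$ in place of $a$. After finitely many repetitions $a=0$. One more gives, for mean paths near $J$,

$$|f_n(x_n)-f_t(x_t)|\le Cn_1^{1/2}t^{-2\beta},\qquad n_1\le t\le n\le n_2.\tag{12}$$

*Step 4: consequences.* The upper bound is now proved. By (12) and the Lipschitz bound on $f_t$,

$$|f_{n_2}(x)-f_{n_2}(x')|\le Cn_1^{1/2}t^{-2\beta}+Ct|x-x'|,$$

and the first term is absent when $t=n_2$. Taking $t=\min(n_2,\lceil|x-x'|^{-1/2}\rceil)$ for nearby points gives the Hölder bound.

For the lower bound, note that $f_{n_1}\ge n_1^{1/2}/C$ within distance $n_1^{-1/2}$ of the cohort's own position. By (12), if $n_1$ is large, $f_{n_2}\ge n_1^{1/2}/C$ within distance $n_1^{-1/2}/2$ of the endpoint of the mean path started there.

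Consider the cohorts that entered in exactly the first $j$ periods, for $0\le j<n_1$. Consecutive ones have propensities differing by $O(1)$. By Lemma 3 with $L=Cn_1^{-1/2}$, their endpoints differ by $O(1/n_1)$. These endpoints run from near 0 to near 1. So, for large $n_1$, the intervals around those near $J$ cover $J$. Averaging over cohorts gives all three bounds on $f^N$.

Finally, $f^N(x)\,dx$ converges vaguely on $(0,1)$ to $\mu$, by Lemma 2, and $\mu$ has no mass at 0 or 1. The remaining claims follow from the Arzelà–Ascoli theorem. ∎

Label the players so that $y^1_{n_3}\ge\dots\ge y^N_{n_3}$. Put

$$\hat x=y^k_{n_3},\qquad\mathcal N(x)=\#\{i:y^i_{n_3}>x\},\qquad\mathcal E(u)=(1+Nu)^{1-\beta}+Nu^{1+\beta}.$$

**Lemma 5** *There are random numbers $\hat f$, converging in probability to $f(x_*)$, with the following property. For each $\epsilon>0$ there is $M$ such that, for large $N$, with probability at least $1-\epsilon$,*

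$$y^k_{n_3}-y^{k+1}_{n_3}\ge\frac1{MN},\qquad\big|\mathcal N(\hat x+u)-k+N\hat fu\big|\le M\mathcal E(|u|)\quad\text{for all }u.\tag{13}$$

**Proof:** In this proof we keep the original labels.

*Step 1: reduction to independent points.* Put $h=n_2^{-1/2}$, which is of order $N^{-1+\gamma/2}$, and

$$B^i=y^i_{n_2}+\sum_{n_2\le t<n_3}\frac{\mathbf 1\{U^i_t\le y^i_{n_2}\}-y^i_{n_2}}t.$$

Given the history before $n_2$, the $B^i$ are independent. Since $|y^i_t-y^i_{n_2}|\le Cn_2^{-\lambda}$, the $t$th summand differs from $\xi^i_t$ by a martingale difference of size $O(1/t)$ and conditional variance $O(n_2^{-\lambda}t^{-2})$. By Freedman's inequality, whp the two sums differ by at most $n_2^{-(1+\lambda)/2}\log N=o(N^{-1-\gamma})$ for every $i$. Lemma 3, with $L=C\log N$, now gives

$$\big|(y^i_{n_3}-y^j_{n_3})-(B^i-B^j)\big|\le N^{-\gamma}\big(|B^i-B^j|+1/N\big).$$

Take $j$ to be the player with the $k$th largest value $B_{(k)}$. Then $y^i_{n_3}-y^j_{n_3}$ lies between two increasing functions of $B^i-B_{(k)}$, so the same bounds hold for order statistics. Also $N^{1-\gamma}u\le\mathcal E(u)$ for $0\le u\le1$. It therefore suffices to prove (13) for the points $B^i$, with $\hat f=f^N(B_{(k)})$.

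Their empirical distribution converges to $\mu$. So $B_{(k)}\to x_*$ and $\hat f\to f(x_*)$. We need only consider a fixed interval $J$ around $x_*$, because outside it the second bound in (13) is trivial. From now on we condition on a history satisfying Lemma 4.

*Step 2: counts in fixed intervals.* The bounds on $f^N$ have two consequences near $J$. An interval of length $h$ contains at most $CNh$ of the $y^i_{n_2}$. For a large constant $C'$, an interval of length $C'h$ contains at least $Nh/C$ of them.

For an interval $I\subset J$, the Berry–Esseen theorem gives

$$\Pr(B^i\in I)=\int_IH\big(y^i_{n_2}-x,\ g(x)h^2\big)\,dx+O(h).$$

Players farther than $h\log N$ from $I$ contribute less than any power of $N$. Summing over the others,

$$\mathbb E\,\#\{B^i\in I\}=N\int_If^N+O\big(N^{-1/2}(1+N|I|)\big).\tag{14}$$

Divide $J$ into cells of length $1/N$. By Bernstein's inequality, whp every run of $j\ge\log^8N$ consecutive cells has a count within $j^{3/4}$ of its mean.

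Call a cell *exceptional* if either of the following holds:

- Two points in it or its two neighbors are within $1/(M'N)$ of each other.
- For some $j\le\log^8N$, the run of $j$ cells on either side of its left endpoint has a count farther than $M'j^{3/4}$ from its mean.

To bound the first event, cover the three cells by $O(M')$ overlapping intervals of length $2/(M'N)$. By (14) and independence, each holds two points with probability $O(M'^{-2})$. For the second event use Bernstein's inequality. Thus, for large $N$, a given cell is exceptional with probability at most $C/M'$.

*Step 3: the cell containing $B_{(k)}$.* By Hoeffding's inequality, the number of points above $x\in J$ has variance at most $\sum_i\exp(-(y^i_{n_2}-x)^2/(Ch^2))\le CNh$. By (14) and Chebyshev's inequality, for any fixed $A$ there is a nonrandom run of at most $A\sqrt{Nh}$ cells that contains $B_{(k)}$ with probability at least $1-C/A^2$.

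Fix one of these cells, and let $Z$ be its count. Condition on which points lie within $2N^{-1}\log^8N$ of it, and on their positions. This determines $Z$ and whether the cell is exceptional. Except with probability smaller than every power of $N$, there are at most $\log^9N$ such points.

The other points remain independent. At least $Nh/C$ of them have probability at least $1/C$ of lying on each side of the cell, by Berry–Esseen. The cell contains $B_{(k)}$ only if the number of other points above it takes one of $Z$ specified values. This has conditional probability at most $CZ/\sqrt{Nh}$.

Since $\mathbb EZ^2\le C$, the Cauchy–Schwarz inequality shows that the cell is exceptional and contains $B_{(k)}$ with probability at most $C/\sqrt{M'Nh}$. Hence $B_{(k)}$ lies in an exceptional cell with probability at most $C/A^2+CA/\sqrt{M'}$. Choose $A$ and then $M'$ large. If its cell is not exceptional, Step 2 and the Hölder bound on $f^N$ give (13). ∎

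### A.4 The slow dynamics

Put $s=(\rho/N)\log(n/n_3)$. Define $y_i(s)$ by interpolating $y^i_n$ linearly in $s$ between the periods $n=j^4\ge n_3$. This changes each probability by $O(n^{-1/4})$, which is negligible in all our statements. Define $X(s)$, $V(s)$ and $\omega_s$ from the interpolated profile.

**Lemma 6** *Whp there is a function $b(s)$ such that, for almost all $s\ge0$ and all $i,j$,*

$$\begin{gathered}\dot\ell_i=y_i-b+p_i,\qquad|X|\le C,\qquad|b-X|\le C(1+V)/N,\\|p_i|\le C/N,\qquad|p_i-p_j|\le C\big(|y_i-y_j|/N+N^{-2}\big).\end{gathered}\tag{15}$$

**Proof:** For $n\ge N^{K_0}$, the excess $X_n$ is bounded. Expanding $P$ and $P'$ about zero and using (8),

$$Ne^i_n/\rho=y^i_n-X_n+O\big((1+V_n)/N\big),\qquad N(e^i_n-e^j_n)/\rho=(y^i_n-y^j_n)\big(1+O(1/N)\big).$$

Take $b=y^1_n-Ne^1_n/\rho$.

By (6) and (7), for $N^{K_0}\le t\le n$ we have $|y^i_t-y^i_n|\le(C/N)\log(n/t)+Ct^{-1/2}\log(Nt)$. Insert this in the equation for $Q$ and average over $t$. For $n\ge n_3$ we get

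$$Q^i_n/n=1+O(1/N),\qquad|Q^i_n-Q^j_n|/n\le C\big(|y^i_n-y^j_n|/N+N^{-2}\big).$$

Now sum (6) over a block from $n=j^4$ to $(j+1)^4$. The block has length of order $1/(Nj)$ in $s$, and its noise is at most $j^{-2}\log(Nn)$. Within it, $y^i$, $e^i$ and $Q^i/n$ vary by $O(1/j)$. Hence

$$\dot y_i=g(y_i)\,\frac{Ne^i_n}\rho\,\frac n{Q^i_n}+O(Nn^{-1/5}).$$

This gives (15) as long as $Nn^{-1/5}\le N^{-2}\min_ig(y_i)$. While that condition holds, Lemma 2(iii) gives $g(y_i)\ge N^{-C_0}e^{-Cs}$. Since $n^{-1/5}=N^{-K/5}e^{-Ns/(5\rho)}$, the condition never fails. ∎

**Proof of Proposition 2:** Part (a) follows from Lemmas 1 and 4. If $\bar y_1=\kappa$, then (9) gives $\bar e_n=0$ for all $n$, so the representative learner is a Pólya urn and has the stated Beta limit. Part (b) is Lemma 2(i)–(ii). Part (c) follows from Lemma 2 when $n\le n_3$. For larger $n$ it follows from (15), because $s=o(1)$. ∎

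### A.5 The conservation law and the speed of sorting

The rest of the argument is deterministic. Fix $M$. Call a realization *admissible* if it satisfies (13) and (15), if $\hat f$ is within $\epsilon_N$ of $f(x_*)$, and if the empirical distribution at $s=0$ is within $\epsilon_N$ of $\mu$ in Kolmogorov distance. Here $\epsilon_N\to0$ slowly. By taking $M$ large, we make the probability of admissibility as close to one as we wish. It therefore suffices to prove our claims along any sequence of admissible realizations with $N\to\infty$. Constants may now depend on $M$.

By (15), a positive difference $\ell_i-\ell_j$ has derivative at least $-CN^{-2}$. So, up to time $\log^2N$, players whose initial probabilities differ by at least $1/(MN)$ keep their order. In particular, the first $k$ players stay above the others. Since $\mu$ has no atoms, every player's rank changes by $o(N)$.

**Lemma 7** *If $z\to x_*$ with $\operatorname{Im}z>0$, then $F_0(z)=N\Gamma+o(N)+O\big(\mathcal E(|z-\hat x|)/\operatorname{Im}z\big)$.*

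**Proof:** Split the sum (5) with a smooth cutoff, even about $\hat x$, that equals 1 within distance $\epsilon$ of $\hat x$ and 0 beyond distance $2\epsilon$. The outer part, divided by $N$, tends to the principal value in (4) as $N\to\infty$ and then $\epsilon\to0$.

In the inner part, replace the counting measure by $N\hat f\,dy$. By Plemelj's formula, this gives $N[-\mathrm i\pi g(x_*)f(x_*)+O(\epsilon)+o(1)]$. By (13) and integration by parts, the error of the replacement is at most

$$C\int_{|u|\le2\epsilon}\frac{\mathcal E(|u|)}{|z-\hat x-u|^2}\,du\le\frac{C\,\mathcal E(|z-\hat x|)}{\operatorname{Im}z}+CN\epsilon^\beta.$$

The last inequality follows by splitting the integral at $|u|=2|z-\hat x|$. ∎

Fix a terminal time $s_1$. For $\zeta$ in the strip $|\operatorname{Im}\zeta|<\pi$ and $0\le s\le s_1$, let $\varphi_s(\zeta)$ solve

$$\partial_s\varphi_s=\sigma(\varphi_s)-b(s),\qquad\varphi_{s_1}(\zeta)=\zeta.$$

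In the strip, $\operatorname{Im}\sigma(\zeta)$ has the sign of $\operatorname{Im}\zeta$. So, backward in time, solutions move toward the real axis and exist down to $s=0$. Each $\varphi_s$ is holomorphic and injective, and it is real, increasing and nonexpanding on the real line. Comparison with (15) gives

$$|\ell_j(s)-\varphi_s(\ell_j(s_1))|\le Cs_1/N.\tag{16}$$

Define

$$y^\circ(s)=\sigma(\varphi_s(0)),\qquad\eta(s)=\varphi'_s(0)=\exp\Big(-\int_s^{s_1}g(y^\circ)\Big),\qquad\Lambda(s_1)=\int_0^{s_1}\frac{ds}{N\eta(s)}.$$

By Koebe's theorem, the injective holomorphic functions $\psi$ on the strip with $\psi(0)=0$ and $\psi'(0)=1$ form a compact family (Duren, 1983, Ch. 2). Apply this to $(\varphi_s-\varphi_s(0))/\eta(s)$. Limits of these maps are injective and real on the real axis, hence not real elsewhere. So, locally uniformly in $\zeta$,

$$|\varphi_s(\zeta)-\varphi_s(0)|\asymp|\zeta|\,\eta(s),\qquad|\varphi'_s(\zeta)|\asymp\eta(s),\qquad\operatorname{Im}\varphi_s(\zeta)\asymp\eta(s),\tag{17}$$

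where $\asymp$ denotes equality up to constant factors, and the last relation is for $\operatorname{Im}\zeta>0$.

**Lemma 8** *Suppose $s_1\to\infty$, $s_1\le\log^2N$ and $\Lambda(s_1)\to0$. Then $V(s_1)=o(N)$, $V(s_1)\asymp N\eta(0)\to\infty$, and $\omega_{s_1}\to\mathrm{Beta}(\theta,1-\theta)$.*

**Proof:** Write $V=V(s_1)$ and $\eta=\eta(0)$. Since $\eta(s)\le\eta e^{s/4}$, the assumption on $\Lambda$ gives $N\eta\to\infty$.

*Step 1: $V=o(N)$.* Let $i=\lfloor(\kappa-\epsilon)N\rfloor$ and $j=\lfloor(\kappa+\epsilon)N\rfloor$. Ranks change by $o(N)$, and the probabilities sum to $\kappa N+O(1)$. Hence $y_i$ and $1-y_j$ stay above $\epsilon/2$. The gap $\Delta=\ell_i-\ell_j$ starts bounded away from zero, and

$$\dot\Delta\ge(1-e^{-\Delta})\,y_i(1-y_j)-C/N.$$

So $\Delta(s_1)\to\infty$, and along subsequences $y_j\to0$ or $y_i\to1$. In the first case, all but $(\kappa+\epsilon+o(1))N$ players have $y=o(1)$. The values $1-y$ of the others then sum to at most $\epsilon N+o(N)$. Thus $V\le\epsilon N+o(N)$. The second case is symmetric.

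*Step 2: where the undecided players came from.* For any fixed real $a$, the number of players with $\ell_j(s_1)>a$ is $k+O(1+V)$. By Step 1, (16) and the positivity of $f$, we get $\sigma(\varphi_0(a))\to x_*$. Using $a=0,1$ in (17) gives $\eta\to0$. Also $d:=|y^\circ(0)-\hat x|\to0$. Consequently

$$\mathcal E\big(C(d+\eta)\big)=o\big(N(d+\eta)\big).\tag{18}$$

We need a finer comparison than (16). With $C$ as in the bound on $p_j$, put

$$D(s)=\frac{2C}N\,\eta(s)\int_s^{s_1}\frac{du}{\eta(u)}.$$

Then $D\le2Cs_1/N$, $D(s_1)=0$, $D(0)=o(\eta)$ and $\dot D=g(y^\circ)D-2C/N$. Near a zero of $\ell_j-\varphi_s(0)-D$, the derivative of this difference is at least $C/(2N)$. So a player who starts above $\varphi_0(0)+D(0)$ has $\ell_j(s_1)>0$. Symmetrically, one who starts below $\varphi_0(0)-D(0)$ has $\ell_j(s_1)<0$. Counting these players with (13) and (18) gives

$$Nd\le CV+o\big(N(d+\eta)\big).\tag{19}$$

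*Step 3: the conservation law.* Fix $\zeta$ with $0<\operatorname{Im}\zeta<\pi$. Let $z(s)=\sigma(\varphi_s(\zeta))$, so that $\dot z=g(z)(z-b)$. Define

$$\Psi(s)=\big(F_s(z(s))-X(s)\big)\,\varphi'_s(\zeta).$$

We have $\partial_s\varphi'_s=g(z)\varphi'_s$, $\dot X=\sum_j\dot y_j$, and the identity

$$\frac\partial{\partial y}\,\frac{g(y)}{z-y}=1+\frac{g(z)}{(z-y)^2}.$$

Together with (15), these give

$$\dot\Psi=\varphi'_s(\zeta)\,g(z)\Big[-X+\sum_j\frac{g(y_j)\,p_j}{(z-y_j)^2}\Big].$$

By (17), $|\varphi'_s(\zeta)g(z)|\le C\eta(s)g(y^\circ)=C\dot\eta(s)$. Moreover, since $X$ is real,

$$|g(z)|\sum_j\frac{g(y_j)}{|z-y_j|^2}=\frac{|\operatorname{Im}F_s(z)|}{\sin\operatorname{Im}\varphi_s(\zeta)}\le\frac{C\,|F_s(z)-X|}{\eta(s)}.$$

Therefore $|\dot\Psi|\le C\dot\eta(s)+C|\Psi|/(N\eta(s))$. Gronwall's inequality gives $\Psi(s_1)=(1+o(1))\Psi(0)+O(1)$. Evaluate $\Psi(0)$ with Lemma 7, (17) and (18):

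$$F_{s_1}(\sigma(\zeta))=N\Gamma\varphi'_0(\zeta)+o\big(N(d+\eta)\big).\tag{20}$$

The imaginary part of the left side has size at least $V/C$. So $V\le CN\eta+o(N(d+\eta))$. With (19), this gives $d=O(\eta)$ and $V=O(N\eta)$.

*Step 4: the limit.* Pass to a subsequence along which $V/(N\eta)\to a$, $\omega_{s_1}\to\omega$ and $(\varphi_0-\varphi_0(0))/\eta\to\psi$. Let $G(z)=\int(z-y)^{-1}\omega(dy)$. By (20),

$$a\,G(\sigma(\zeta))=\Gamma\,\psi'(\zeta).$$

The map $\sigma$ takes the upper half of the strip onto the upper half-plane. Since $\psi'$ has no zeros, $a>0$. Since $\psi'>0$ on the real line, $\arg G$ has boundary value $-\pi\theta$ on $(0,1)$. Its boundary values are $-\pi$ on $(-\infty,0)$ and $0$ on $(1,\infty)$.

These values determine the bounded harmonic function $\arg G$. As $G(z)\sim1/z$ at infinity, it follows that $G(z)=z^{\theta-1}(z-1)^{-\theta}$. This is the Cauchy transform of $\mathrm{Beta}(\theta,1-\theta)$. ∎

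**Proof of Proposition 3:** Fix a small $\epsilon>0$. By Lemma 8 and an argument by contradiction, there is $A$ with the following property. If $N\ge A$, $A\le s_1\le\log^2N$ and $\Lambda(s_1)\le1/A$, then

$$1/\epsilon\le V(s_1)\le\min\big(\epsilon N,\ AN\eta(0)\big),\tag{21}$$

and $\omega_{s_1}$ is within $\epsilon$ of $\mathrm{Beta}(\theta,1-\theta)$ in Kolmogorov distance.

Let $\tau$ be the first time at which the continuous function $\Lambda$ reaches $1/A$, or $\log^2N$ if that is smaller. Since $\Lambda(s)\le se^{s/4}/N$, we have $\tau\to\infty$.

The Beta law has mean $\theta$ and variance $\theta(1-\theta)/2$. On $[A,\tau]$, (15) therefore gives $\dot X=V(\theta-X+O(\epsilon))$. Since $|\dot V|\le CV$, the variance is of order $N$ on $[0,A+1]$. So, for large $N$, both $X$ and $b$ equal $\theta+O(\epsilon)$ throughout $[A+1,\tau]$. On that interval,

$$\frac{\dot V}V=\int(1-2y)(y-b)\,\omega_s(dy)+O(1/N)=-\theta(1-\theta)+O(\epsilon).$$

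The constants in $O(\epsilon)$ do not depend on $A$. Hence

$$\log\frac N{V(s)}=\big(\theta(1-\theta)+O(\epsilon)\big)s+O_\epsilon(1),\qquad0\le s\le\tau.\tag{22}$$

As $V(\tau)\ge1$, we get $\tau=O(\log N)$, and so $\Lambda(\tau)=1/A$.

Take $s_1=\tau$. Backward in time, $y^\circ$ starts at $1/2$ and moves toward $b$. Thus $g(y^\circ)\ge1/C$ on $[A+1,\tau]$, and

$$N\eta(0)=A\int_0^\tau\frac{\eta(0)}{\eta(s)}\,ds\le A(A+C).\tag{23}$$

By (21), $V(\tau)=O_\epsilon(1)$. So (22) gives

$$\tau=\big(1+O(\epsilon)+o(1)\big)\frac{\log N}{\theta(1-\theta)}.\tag{24}$$

By the remark after Lemma 2, whp the level $\nu_N$ is not reached before period $n_3$. It is therefore first reached in $[A+1,\tau]$, at a time given by (22). There $\omega_s$ is within $\epsilon$ of the Beta law. Since $\log n=K\log N+Ns/\rho$ and $\epsilon$ is arbitrary, both claims follow. ∎

**Proof of Proposition 4:** We keep $\epsilon$, $\tau$ and $s_1=\tau$ from the previous proof. The distance to any pure profile is at least $V$, which exceeds 1 until time $\tau$. So (24) gives the lower bound on $T^-$. As $T^-\le T^+$, it remains to show that the distance to a pure equilibrium is at most $Ce^{-(s-\tau)/C}$ for all $s\ge\tau$. Constants may now depend on $\epsilon$.

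*Step 1: the two marginal players are interior at time $\tau$.* For $x\in(0,1)$,

$$\#\{j:y_j>x\}-\sum_jy_j=V\int\Big(\frac{\mathbf 1\{y>x\}}y-\frac{\mathbf 1\{y\le x\}}{1-y}\Big)\,\omega_\tau(dy).$$

Under the Beta law, the integral tends to $+\infty$ as $x\to0$ and to $-\infty$ as $x\to1$. Choose $x_0$ so that it exceeds 2 at $x_0$ and is below $-2$ at $1-x_0$. If $\epsilon$ is small, (21) shows that the $k$th and $(k+1)$th largest probabilities at time $\tau$ lie in $[x_0,1-x_0]$. They belong to players $i\le k$ and $j>k$ respectively.

*Step 2: they are separated.* By (16) and (17), both $\ell_i(s)$ and $\ell_j(s)$ are within $C\eta(s)+C\tau/N$ of $\varphi_s(0)$. By (13) and (15), their gap $\Delta$ stays above $1/(MN)$. So (15) gives

$$\dot\Delta/\Delta\ge g(y^\circ)\big(1-C\eta(s)\big)-C\tau/N.$$

Now $\int_0^\tau g(y^\circ)=\log(1/\eta(0))$ and $\int_0^\tau g(y^\circ)\eta\le1$. Hence $\Delta(\tau)\ge1/(CN\eta(0))$. By (23), this is at least a constant $\Delta_0>0$.

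*Step 3: convergence.* Put

$$Z_1=\sum_{i\le k}e^{-\ell_i},\qquad Z_0=\sum_{j>k}e^{\ell_j}.$$

Their sum bounds both $V$ and the distance to the equilibrium in which the first $k$ players enter. At time $\tau$, each is at most $V(\tau)/x_0^2\le C$.

Consider the times after $\tau$ during which $Z_0,Z_1\le C'$, for a constant $C'$ to be chosen. Each gap $\ell_i-\ell_j$ with $i\le k<j$ starts at $\Delta_0$ or more. It grows at rate at least $(1-e^{-\Delta_0})/(1+C')^2-C/N>0$. So $Z_0Z_1=\sum e^{-(\ell_i-\ell_j)}$ decreases exponentially.

During these times $b=X+O(1/N)$, and

$$X=1-\alpha+\sum_{j>k}y_j-\sum_{i\le k}(1-y_i).$$

Thus $y_i-X\ge\alpha-Z_0$ for $i\le k$, and $y_j-X\le-(1-\alpha)+Z_1$ for $j>k$. For large $N$ it follows that

$$\dot Z_1\le-\frac\alpha2Z_1+Z_0Z_1,\qquad\dot Z_0\le-\frac{1-\alpha}2Z_0+Z_0Z_1.$$

These inequalities keep $Z_0$ and $Z_1$ below a bound that does not depend on $C'$. Choose $C'$ above that bound. The inequalities then hold for all $s\ge\tau$, and they give $Z_0+Z_1\le Ce^{-(s-\tau)/C}$. ∎
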